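# Can Coverage Be Optimized without Learning the Reward? Model-Free Transfer in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

The label cost of Reinforcement Learning from Human Feedback (RLHF) depends on how well the data-collecting policy covers the unknown optimal policy. Imperfect reward models supply candidate policies, but existing transfer methods choose among them by value or win rate, which can miss the best coverage by an exponential factor. We show that *coverage itself can be optimized from preference labels, with no reward class and no realizability assumption*. Given $W$ sources, our algorithm, **Coverage Price Ascent (CPA)**, matches the coverage $C$ of their best mixture within a factor arbitrarily close to one, up to a value loss $\varepsilon$. It uses $\tilde O(CW/(\beta\varepsilon))$ labels, where $\beta$ is the KL coefficient. We prove that this many labels are needed even to improve on uniform mixing by a large constant factor. We also prove that inspecting only $m$ responses per prompt requires $\exp(\Omega(C/m))$ prompts. CPA extends to prompt-wise transfer and to Nash learning from human feedback.

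## 1 Introduction

Preference labels are informative only if the labeled responses include those that a good policy would produce. J. Huang et al. (2025) proposed to obtain such responses from imperfect reward models. Each model induces a source policy, and the learner should sample from the source that best covers the optimal policy $\pi^*$.

Since $\pi^*$ is unknown, they select through two proxies. The value of a source bounds its coverage coefficient from above, with a factor of order $e^{2R/\beta}$ for rewards in $[0,R]$ (their Lem. 3.1). Its win rate gives only a lower bound (their Lem. 5.1). Their guarantees require a policy class containing $\pi^*$, and they leave prompt-wise transfer and Nash learning open.

The original goal looks circular: to find out which source covers $\pi^*$, one seems to need $\pi^*$. We show that the goal can be reached even when the reward is too complex to learn, and we determine its cost. Our contributions are as follows.

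- In Sec. 3, we assign each response a *price* that measures how badly the sampler undersupplies it. Reward estimates of precision about $\beta$ determine even tiny prices to a small relative error.
- In Sec. 4, we use these prices to optimize coverage over all mixtures of a sampler class, which may contain prompt-wise routers. The cost is free of $e^{R/\beta}$, of the numbers of prompts and responses, and of any reward-class complexity. The theorem handles both the worst-case density ratio and the coefficient of J. Huang et al., under Bradley–Terry or general preferences.
- In Sec. 5, we show that the number of labels and the number of responses per prompt are both optimal up to logarithms, for worst-case coverage under Bradley–Terry preferences with fixed $R$.

### 1.1 Related Work

**Coverage in RLHF.** Coverage governs the cost of online learning (Xie et al., 2023), offline learning (A. Huang et al., 2024) and inference-time selection (A. Huang et al., 2025). Zhao et al. (2024) obtain $1/\varepsilon$ rates from KL regularization. Kim et al. (2026) show that on-policy training improves coverage for realizable linear softmax policies. Wang et al. (2026) remove the eluder dimension at a cost exponential in $1/\beta$. These works either take coverage as given or explore by fitting a model. Chen et al. (2025) select models for coverage using samples from the target distribution, which we do not have.

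**Transfer in RLHF.** The closest work is J. Huang et al. (2025). Nguyen et al. (2024) select reward models with a bandit algorithm, and Shi et al. (2026) bound regret under biased feedback from several sources. Neither optimizes coverage.

**Techniques.** Optimizing mixture weights is classical in importance sampling when the target can be evaluated (Douc et al., 2007; Borsos et al., 2019). Our targets change with the prompt and are seen only through noisy comparisons. For $k=1$, Eq. (2) is the link function of A. Huang et al. (2024), and A. Huang et al. (2025) estimate a related normalizer from samples. We also draw on prices in packing algorithms (Plotkin et al., 1995), EXP4 (Auer et al., 2002), randomized precision (Rhee and Glynn, 2015) and moment matching (Wu and Yang, 2019).

## 2 Preliminary

### 2.1 Preference Models

The prompt set $\mathcal S$ and response set $\mathcal A$ are finite. Prompts follow $\rho$, and $\pi_{\rm ref}$ has full support. KL divergences between policies are averaged over $\rho$. We write $\langle\nu,\phi\rangle=\mathbb E_{s\sim\rho}\sum_a\nu(a|s)\phi(s,a)$, and inequalities such as $\pi\le C\mu$ are pointwise. Throughout, $0<\beta\le R$.

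For a payoff $f(s,a,a')=-f(s,a',a)$, the advantage of $\pi$ over $\pi'$ is

$$G(\pi,\pi')=\mathbb E_{s\sim\rho,\,a\sim\pi,\,a'\sim\pi'}[f(s,a,a')]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\beta\,\mathrm{KL}(\pi'\|\pi_{\rm ref}).$$

**Bradley–Terry (BT) Preferences.** Here $f=r^*(s,a)-r^*(s,a')$ for an arbitrary $r^*$ with values in $[0,R]$, and $a$ is preferred with probability $\sigma(f)=1/(1+e^{-f})$. Then $G(\pi,\pi')=J_\beta(\pi)-J_\beta(\pi')$ for the usual objective $J_\beta(\pi)=\langle\pi,r^*\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Let $\kappa=2+e^R+e^{-R}$.

**General Preferences.** Here $a$ is preferred with probability $1/2+f$, and we take $R\ge1$. This is Nash learning from human feedback (Munos et al., 2024).

In both models the optimal policy satisfies $\pi^*\propto\pi_{\rm ref}\exp(\mathbb E_{a'\sim\pi^*}f/\beta)$. Hence $G(\pi^*,\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*)$.

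### 2.2 Model-Free Transfer Setting

We are given a finite class $\mathcal M$ of policies, called *samplers*, which we can sample from and evaluate.

**Assumption 2.1.** A known policy $\mu_0$ satisfies $\mu\le\Gamma\mu_0$ for all $\mu\in\mathcal M$. Every $\mu\in\mathcal M\cup\{\mu_0\}$ satisfies $|\log(\mu/\pi_{\rm ref})|\le R/\beta$.

This assumption does not involve the true preferences. It holds with $\Gamma=W$ for the source policies $\pi_w\propto\pi_{\rm ref}e^{r^w/\beta}$ of any rewards $r^1,\dots,r^W$ in $[0,R]$, with $\mu_0$ their uniform mixture. It still holds with $\Gamma=W$ if we add *routers*, which use a source $h(s)\in[W]$ at prompt $s$.

A *selector* draws prompts from $\rho$, requests conditionally independent preference labels at those prompts, and returns a sampler $\hat\mu$. We allow several comparisons per prompt, including repeated ones. The formal protocol of J. Huang et al. allows only one, which Thm. 5.2 shows is insufficient without a model.

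### 2.3 Coverage and Competitive Selection

We say that $\mu$ covers $\pi$ at level $C$ if $\pi\le C\mu$. The coefficient used by J. Huang et al. is $\mathrm{Cov}^{\pi|\mu}=\langle\pi,\pi/\mu\rangle$.

**Definition 2.2.** A sampler $\hat\mu$ is *$(D,\varepsilon)$-competitive at level $C$* if some policy $\bar\pi\le DC\hat\mu$ satisfies $G(\pi,\bar\pi)\le\varepsilon$ for every $\mu\in\mathrm{conv}(\mathcal M)$ and every policy $\pi\le C\mu$.

We call $\bar\pi$ a *witness*. The selector need not know it. If some mixture covers $\pi^*$ at level $C$, the witness is $\varepsilon$-optimal. The uniform mixture is $(W,0)$-competitive at no cost, so the question is how to remove the factor $W$.

**Additional Notation.** For a failure probability $\delta\in(0,1)$, let $\Lambda=\log(2|\mathcal M|/\delta)$. The notation $\tilde O$ hides logarithms of the displayed parameters and of $R$, but never hides $\Lambda$.

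## 3 The Price of Missing Coverage

Value and coverage can disagree sharply. Take three responses, a uniform $\pi_{\rm ref}$, and

$$r^*=(R,R,0),\qquad r^1=(R,0,0),\qquad r^2=(0,0,0).$$

For small $\beta$, source 1 has the higher value and wins against source 2. Yet $\mathrm{Cov}^{\pi^*|\pi_1}\ge e^{R/\beta}/9$, while $\pi^*\le\frac32\pi_2$. A sampler loses little by producing some poor responses, and much by omitting a good one.

### 3.1 Structural Properties of Prices

Fix $C\ge1$ and an order $k\ge1$. For a positive function $\nu$, define

$$\mathrm{Pen}(\pi,\nu)=\frac{\beta}{k+1}\big\langle\pi,(\pi/\nu)^k\big\rangle.\tag{1}$$

For $k=1$, $\mathrm{Pen}(\pi,C\mu)=\beta\,\mathrm{Cov}^{\pi|\mu}/(2C)$. For large $k$, the penalty approximates the constraint $\pi\le C\mu$.

Let $\nu=C\mu$ with $\mu\in\mathrm{conv}(\mathcal M\cup\{\mu_0\})$. Fix a prompt and a reward $r$ whose values lie in an interval of length $R$. For a *level* $x\in\mathbb R$, let $y(a)$ be the unique solution of

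$$\beta y(a)+\beta e^{ky(a)}=r(a)+\beta\log\frac{\pi_{\rm ref}(a)}{\nu(a)}-x.\tag{2}$$

Define the *price* $g$, the weighted price $\phi$, and two totals:

$$g=\beta e^{ky},\qquad\phi=e^yg,\qquad M(x)=\sum_a\nu(a)e^{y(a)},\qquad\Phi(x)=\sum_a\nu(a)\phi(a).$$

The mass $M$ is continuous and strictly decreasing from $\infty$ to $0$. At the level where $M=1$, we obtain the *priced policy* $\pi_\nu=\nu e^y$, and we write $g_\nu,\phi_\nu$ for its prices.

Under BT we use $r=r^*$. Under general preferences we use $r=\mathbb E_{a'\sim\pi_\nu}f(s,\cdot,a')$, fixing a solution given by Brouwer's theorem.

**Lemma 3.1 (Prices Control Coverage).** For every policy $\pi$ and every positive $\nu'$,

$$G(\pi,\pi_\nu)+\mathrm{Pen}(\pi_\nu,\nu)\le\mathrm{Pen}(\pi,\nu')+\frac{k}{k+1}\langle\nu'-\nu,\phi_\nu\rangle.$$

**Lemma 3.2 (Prices Are Stable).** Let $B=5R$ and $A=(B/\beta)^{1/k}$.

(a) If $x'\le x$, then $\Phi(x')/\Phi(x)\le(M(x')/M(x))^{k+1}$.

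(b) If $M(x)^{k+1}\le3/2$, then $g\le B$ and $e^y\le A$ at level $x$.

### 3.2 Two Principles for Selection

**Principle 1: Favor Sources That Supply Expensive Responses.** By Lem. 3.1, the current sampler is nearly optimal unless another one collects a noticeably larger weighted price. This criterion is linear in the sampler, so controlling each member of $\mathcal M$ controls all mixtures.

**Principle 2: Ask Only for Relative Accuracy.** A small relative error in the prices can be absorbed by slightly increasing $C$. By Eq. (2), shifting the right side by $\theta\beta/k$ changes a price by a factor of at most $e^\theta$, however small that price is. We therefore never estimate a reward or a value to accuracy $\varepsilon$, which would take order $\varepsilon^{-2}$ labels.

## 4 Provably Efficient Coverage Optimization

**Outline of the Algorithm.** In each round, CPA draws a pool of responses from its current mixture, scores them to a random precision, and solves Eq. (2) on the pool. It then shifts weight to the samplers that produce the expensive responses.

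**A Preview of the Main Theorem.**

**Corollary 4.1.** Under BT, let $C\ge1$, $\gamma\in(0,1]$ and $\varepsilon\le\beta$. With suitable inputs and probability $1-\delta$, CPA returns a sampler that is $(e^{3\gamma},2\varepsilon)$-competitive at level $C$. It inspects $\tilde O(C/\gamma^4)$ responses per prompt, and its expected number of labels is

$$\tilde O\Big(\frac{\kappa^2}{\gamma^9}\cdot\frac{C\,\Gamma\Lambda}{\beta\varepsilon}\Big).$$

If some mixture covers $\pi^*$ at level $C$, then on the same event

$$\mathbb P_{s\sim\rho,\,a\sim\pi^*}\big(\pi^*>e^{4\gamma}C\hat\mu\big)\le\frac{32\varepsilon}{\beta\gamma^2},\qquad\mathrm{Cov}^{\pi^*|\hat\mu}\le\Big(e^{4\gamma}+\frac{320\,\Gamma\varepsilon}{\beta\gamma^3}\Big)C.$$

### 4.1 Details of the Algorithm

The inputs are $C\ge1$, $k\ge1$, $\gamma\in(0,1]$, $\varepsilon\in(0,R]$ and $\delta$. Set

$$\theta=\frac\gamma{10},\quad\xi=\frac\theta{k+1},\quad\zeta=\frac{\theta\varepsilon}{10BAC\Gamma},\quad T=\Big\lceil\frac{5B\Gamma\Lambda}{\theta^2\varepsilon}\Big\rceil,\quad N=\Big\lceil\frac{8AC}{\xi^2}\log\frac4\zeta\Big\rceil.$$

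For general preferences, we enlarge $N$ as described in Appx. C.

**Algorithm 1: Coverage Price Ascent (CPA).** Let $Q_1$ be uniform on $\mathcal M$. For $t=1,\dots,T$:

1. Set $\mu_t=(1-\theta)\sum_\mu Q_t(\mu)\mu+\theta\mu_0$ and $\nu_t=C\mu_t$.
2. Draw $s\sim\rho$, independent responses $a_1,\dots,a_N\sim\mu_t(\cdot|s)$, and an independent threshold $\tau\sim\mathrm{Unif}[0,B]$.
3. Obtain scores $\hat r_1,\dots,\hat r_N$ of precision $\eta=\theta(\tau+\beta/k)/4$, as described below.
4. Solve Eq. (2) on the pool with $\hat r$ and $\nu_t$. Choose the level so that the weights $\hat p_i=(C/N)e^{\hat y_i}$ sum to $e^\xi$. Set $\hat g_i=\beta e^{k\hat y_i}$.
5. Credit each $\mu\in\mathcal M$ and update its weight:
$$X_t(\mu)=\sum_{i=1}^N\hat p_i\,\mathbb I[\hat g_i\ge\tau]\,\frac{\mu(a_i|s)}{\mu_t(a_i|s)},\qquad Q_{t+1}(\mu)\propto Q_t(\mu)\exp\Big(\frac{\theta^2X_t(\mu)}{2\Gamma}\Big).$$

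Return $\hat\mu=\frac1T\sum_t\mu_t$.

**Scoring the Pool.** Step 3 must ensure that, with probability $1-\zeta/2$, all scores are within $\eta$ of the reward defining $\pi_{\nu_t}$, up to a common shift.

Under BT, compare each $a_i$ with $a_1$ a total of $\lceil\kappa^2\log(4N/\zeta)/(2\eta^2)\rceil$ times. Clip the win frequency to $[\sigma(-R),\sigma(R)]$ and apply $\sigma^{-1}$. Since $\sigma^{-1}$ is $\kappa$-Lipschitz there, Hoeffding's inequality gives the requirement. For general preferences, Appx. C obtains the scores by fictitious play within the pool.

**Accuracy of the Credits.** Write $\phi_t=\phi_{\nu_t}$, and let $\mathbb E_t$ condition on the rounds before $t$.

**Lemma 4.2.** For every $t$ and every $\mu\in\mathcal M$,

$$B\,\mathbb E_tX_t(\mu)\ge e^{-2\theta}\langle C\mu,\phi_t\rangle-\frac\varepsilon{10},\qquad B\sum_{\mu'}Q_t(\mu')\,\mathbb E_tX_t(\mu')\le e^{6\theta}\langle\nu_t,\phi_t\rangle+\frac\varepsilon{10}.$$

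### 4.2 Main Theorem and Consequences

**Theorem 4.3 (Model-Free Coverage Optimization).** Under Assump. 2.1 and either preference model, the following holds with probability $1-\delta$. There is a policy $\bar\pi\le AC\hat\mu$ such that, for every policy $\pi$ and every $\mu\in\mathrm{conv}(\mathcal M)$,

$$G(\pi,\bar\pi)+\mathrm{Pen}(\bar\pi,C\hat\mu)\le\mathrm{Pen}(\pi,e^{-\gamma}C\mu)+\varepsilon.\tag{3}$$

The expected number of labels is

$$\tilde O\Big(\frac{\kappa^2k^3}{\gamma^6}\cdot\frac{AC\,\Gamma\Lambda}{\beta\varepsilon}\Big)$$

under BT, and $\tilde O(AC\,\Gamma\Lambda/\varepsilon)\cdot\mathrm{poly}(k,R,1/\beta,1/\gamma)$ under general preferences.

Taking $k$ logarithmic makes $A\le e^\gamma$ and gives Coro. 4.1. Its coverage conclusions hold for general preferences as well, with the second label bound. Routers enter the label bound only through the logarithm of their number.

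Taking $k=1$ optimizes the coefficient of J. Huang et al.

**Corollary 4.4.** Under BT, suppose $\mathrm{Cov}^{\pi^*|\mu}\le C_2$ for some $\mu\in\mathrm{conv}(\mathcal M)$, and let $\varepsilon\le\beta$. Given $C_2$, CPA uses $\tilde O(\kappa^2RC_2\Gamma\Lambda/(\gamma^7\beta\varepsilon^2))$ expected labels. With probability $1-\delta$, some $\varepsilon$-optimal policy $\bar\pi$ satisfies $\mathrm{Cov}^{\bar\pi|\hat\mu}\le(1+3\gamma)C_2$.

**Using the Sampler.** Any reward estimate that is accurate under $\hat\mu$ recovers the value of the witness.

**Proposition 4.5.** Under BT, suppose $\bar\pi\le C'\hat\mu$. For any $\hat r$, let $\hat\pi$ maximize the KL-regularized objective of $\hat r$ subject to $\pi\le C'\hat\mu$. Then

$$J_\beta(\bar\pi)-J_\beta(\hat\pi)\le\frac{C'}{2\beta}\,\mathbb E_s\mathrm{Var}_{a\sim\hat\mu}(\hat r-r^*).$$

The sampler can therefore be chosen before any reward architecture, and then reused with any regression method.

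## 5 Lower Bounds

Both results concern BT preferences with $W\ge200$ and $\beta\log(CW)\le R$. If the latter condition fails, $\pi_{\rm ref}$ already covers $\pi^*$ at level $CW$. The selector may return any policy.

We say that a selector *succeeds* if its output is $(W/200,\varepsilon)$-competitive at level $C$ with probability at least $2/3$ whenever some member of $\mathcal M$ covers $\pi^*$ at level $C$. This asks for only a constant improvement over uniform mixing.

**Theorem 5.1 (Labels).** Let $C\ge2$, $\varepsilon\le\beta/100$, and let $S\ge1$ be an integer. There are $W$ sources and a class $\mathcal M$ of $W^S$ routers for which every successful selector needs a label budget of

$$\Omega\Big(\frac{CW\log|\mathcal M|}{\beta\varepsilon\log^3(CW)}\Big).$$

For fixed $R$ and $\gamma$, this matches Coro. 4.1 up to logarithms, since Markov's inequality turns an expected cost into a fixed budget. The case $S=1$ is selection among $W$ sources.

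**Theorem 5.2 (Responses per Prompt).** Let $C\ge20$ and $\varepsilon<\beta/(20W)$. Consider a selector for $W$ sources that draws at most $n$ prompts and inspects at most $m\ge1$ responses at each. Suppose it succeeds for all finite $\mathcal S$ and $\mathcal A$. Even if it is told the exact rewards of the inspected responses:

(a) it must have $m>\sqrt{C/20}$, however large $n$ is;

(b) if $m\le C/220$, it must have $n>2^{\lfloor C/(220m)\rfloor}/10$.

A polynomial number of prompts therefore requires $m=\tilde\Omega(C)$, which is the pool size of CPA. Exact rewards of two responses per prompt suffice to estimate values and win rates. Part (a) shows that, for $C\ge80$, no model-free rule built on such data can succeed.

## 6 Conclusion

Under BT preferences with fixed $R$, finding a nearly best-covering mixture of $W$ sources takes $\tilde\Theta(CW/(\beta\varepsilon))$ labels, however complex the true reward is. Several limitations remain. We have not optimized the dependence on $\gamma$ or $R$. We do not claim that Coro. 4.4 is tight, nor the dependence on $\beta$ for general preferences. CPA also stores one weight per sampler, so very large router classes would need an oracle-efficient version.

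## Outline of the Appendix

Appx. A proves the results of Sec. 3, and Appx. B those of Sec. 4. Appx. C gives the scoring procedure for general preferences. Appx. D proves the lower bounds.

## A Proofs for Section 3

**Proof of Lemma 3.1.** In both models,

$$G(\pi,\pi_\nu)=\langle\pi-\pi_\nu,r\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\beta\,\mathrm{KL}(\pi_\nu\|\pi_{\rm ref}).$$

For general preferences this uses $\langle\pi_\nu,r\rangle=0$, which follows from antisymmetry. Eq. (2) says that $r=g_\nu+\beta\log(\pi_\nu/\pi_{\rm ref})+x$. Substituting,

$$G(\pi,\pi_\nu)=\langle\pi-\pi_\nu,g_\nu\rangle-\beta\,\mathrm{KL}(\pi\|\pi_\nu).$$

Apply Young's inequality $uv^k\le(u^{k+1}+kv^{k+1})/(k+1)$ with $u=\pi/\nu'$ and $v=e^y$:

$$\langle\pi,g_\nu\rangle\le\mathrm{Pen}(\pi,\nu')+\tfrac k{k+1}\langle\nu',\phi_\nu\rangle.$$

Finally, $\langle\pi_\nu,g_\nu\rangle=\langle\nu,\phi_\nu\rangle=\mathrm{Pen}(\pi_\nu,\nu)+\frac k{k+1}\langle\nu,\phi_\nu\rangle$. Subtract and drop the KL term. ∎

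**Proof of Lemma 3.2.** (a) Let a dot denote the derivative with respect to $-x$. Eq. (2) gives $\dot y=1/(\beta+kg)$. Take expectations under $\nu e^y/M$, and put $\bar g=\mathbb Eg=\Phi/M$. By Jensen's inequality,

$$\frac{\dot M}M=\mathbb E\frac1{\beta+kg}\ge\frac1{\beta+k\bar g},\qquad\frac{\dot\Phi}\Phi=\frac{k+1}{\bar g}\,\mathbb E\frac g{\beta+kg}\le\frac{k+1}{\beta+k\bar g}.$$

Hence $\dot\Phi/\Phi\le(k+1)\dot M/M$. Integrating proves (a).

(b) Since $\sum_a\nu(a)=C\ge1$, some response has $e^y\le M$. For that response, the left side of Eq. (2) is at most $2\beta$. By Assump. 2.1, the right side varies by at most $3R$ across responses. Thus $\beta y+g\le3R+2\beta\le B$ everywhere. If $y\ge0$ this gives $g\le B$, and otherwise $g<\beta\le B$. Finally, $e^y=(g/\beta)^{1/k}\le A$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Condition on the past and on the prompt. Hold fixed the reward $r$ that defines $\pi_{\nu_t}$. Let $x$ and $x'$ be the levels with $M(x)=1$ and $M(x')=e^{2\xi}$. Write $p_i=(C/N)e^{y(a_i)}$ and $g_i=g(a_i)$ at level $x$, and write $p_i',g_i'$ at level $x'$.

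Since $e^{2\xi(k+1)}=e^{2\theta}<3/2$, Lem. 3.2 gives

$$p_i,p_i'\le AC/N,\qquad g_i\le B,\qquad\Phi(x')\le e^{2\theta}\Phi(x).\tag{4}$$

**Step 1: Locating the Level.** The sums $\sum_ip_i$ and $\sum_ip_i'$ have means $1$ and $e^{2\xi}$. By Chernoff's bound, each of the inequalities

$$\sum_ip_i\le e^\xi\le\sum_ip_i'$$

fails with probability at most $\exp(-\xi^2N/(8AC))\le\zeta/4$. Let $\mathcal E$ be the event that both hold and the scores have precision $\eta$. Then $\mathbb P(\mathcal E^c)\le\zeta$. A common shift of the scores changes only the level, so we take the shift to be zero.

On $\mathcal E$, step 4 with exact scores would select a level in $[x',x]$. By monotonicity, changing each score by at most $\eta$ moves that level by at most $\eta$. As a function of the price, the left side of Eq. (2) is the increasing function $z(g)=g+(\beta/k)\log(g/\beta)$. Therefore

$$z(g_i)-2\eta\le z(\hat g_i)\le z(g_i')+2\eta.\tag{5}$$

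**Step 2: Bounding Each Credit.** For every $g\ge\tau$,

$$z(g)-z(e^{-\theta}g)\ge\theta(\tau/2+\beta/k)\ge2\eta.$$

By Eq. (5), $g_i\ge\tau$ implies $\hat g_i\ge e^{-\theta}g_i$, and $\hat g_i\ge\tau$ implies $g_i'\ge e^{-\theta}\hat g_i$. Weights are proportional to the $1/k$-th power of prices. Thus, on $\mathcal E$,

$$e^{-\theta}p_i\,\mathbb I[\tau\le e^{-\theta}g_i]\;\le\;\hat p_i\,\mathbb I[\hat g_i\ge\tau]\;\le\;e^\theta p_i'\,\mathbb I[\tau\le e^\theta g_i'].\tag{6}$$

**Step 3: Taking Expectations.** Multiply the left expression in Eq. (6) by $\mu(a_i)/\mu_t(a_i)\le\Gamma/\theta$ and sum over $i$. The sum is at most $AC\Gamma/\theta$. Since $g_i\le B$ and $\tau$ is uniform, its expectation is $e^{-2\theta}B^{-1}\sum_aC\mu(a)\phi_t(a)$. Discarding $\mathcal E^c$ loses at most $\zeta AC\Gamma/\theta=\varepsilon/(10B)$. Averaging over the prompt gives the first claim.

For the second claim, the definition of $\mu_t$ gives

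$$\sum_\mu Q_t(\mu)X_t(\mu)\le\frac1{1-\theta}\sum_i\hat p_i\,\mathbb I[\hat g_i\ge\tau].$$

The last sum never exceeds $e^\xi\le2$. By Eqs. (4) and (6), its expectation is at most $e^{4\theta}\Phi(x)/B+2\zeta$. Use $(1-\theta)^{-1}\le e^{2\theta}$ and average over the prompt. ∎

### B.2 Proof of Theorem 4.3

**Step 1: Multiplicative Regret.** Since $0\le X_t\le2\Gamma/\theta$, the variables $u_t=\theta^2X_t/(2\Gamma)$ lie in $[0,\theta]$. Let $\bar u_t=\sum_\mu Q_t(\mu)\mathbb E_tu_t(\mu)$.

On $[0,\theta]$ we have $e^{-u}\le1-e^{-\theta}u$ and $e^u\le1+e^\theta u$. Hence both

$$\exp\sum_{j\le t}\big(e^{-\theta}\mathbb E_ju_j(\mu)-u_j(\mu)\big)\quad\text{and}\quad\frac1{|\mathcal M|}\sum_{\mu}\exp\sum_{j\le t}\big(u_j(\mu)-e^\theta\bar u_j\big)$$

are nonnegative supermartingales starting at one. By Markov's inequality and a union bound, with probability $1-\delta$, every $\mu\in\mathcal M$ satisfies

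$$e^{-\theta}\sum_t\mathbb E_tu_t(\mu)-\Lambda\le\sum_tu_t(\mu)\le e^\theta\sum_t\bar u_t+\Lambda.$$

Combining this with Lem. 4.2 gives

$$\sum_t\langle C\mu,\phi_t\rangle\le e^{10\theta}\Big(\sum_t\langle\nu_t,\phi_t\rangle+\frac{\varepsilon T}5+\frac{4B\Gamma\Lambda}{\theta^2}\Big).$$

By the choice of $T$, we get $\sum_t\langle e^{-\gamma}C\mu-\nu_t,\phi_t\rangle\le\varepsilon T$. Linearity extends this to $\mathrm{conv}(\mathcal M)$.

**Step 2: The Witness.** Let $\bar\pi=\frac1T\sum_t\pi_{\nu_t}$. Lem. 3.2(b) gives $\bar\pi\le AC\hat\mu$. Average Lem. 3.1 over $t$, with $\nu'=e^{-\gamma}C\mu$. The function $G(\pi,\cdot)$ is convex, and $\mathrm{Pen}$ is jointly convex because it is a sum of perspectives of a convex function. Jensen's inequality yields Eq. (3).

**Step 3: Counting Labels.** The random threshold gives

$$\mathbb E\,\eta^{-2}=\frac{16}{\theta^2B}\int_0^B\frac{d\tau}{(\tau+\beta/k)^2}\le\frac{16k}{\theta^2\beta B}.$$

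Under BT, the expected number of labels is $O(TN\kappa^2\log(N/\zeta)\,\mathbb E\eta^{-2})$. Rounding is harmless because $\eta\le\kappa$. Substituting $T$ and $N$ gives the stated bound. For general preferences, multiply $T$ by the cost in Lem. C.1. ∎

### B.3 Proofs of the Consequences

**Proof of Corollary 4.1.** Run CPA with $e^{2\gamma}C$ in place of $C$ and with $k=\lceil\gamma^{-1}\log(B/\varepsilon)\rceil$. Then $A\le e^\gamma$, so $\bar\pi\le e^{3\gamma}C\hat\mu$. If $\pi\le C\mu$, the penalty on the right of Eq. (3) is at most $\beta e^{-k\gamma}\le\varepsilon$. This proves competitiveness.

Now suppose $\pi^*\le C\mu$, and let $E=\{\pi^*>e^{4\gamma}C\hat\mu\}$. On $E$ we have $\bar\pi\le e^{-\gamma}\pi^*$. Since $\mathrm{KL}(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$,

$$2\varepsilon/\beta\ge\mathrm{KL}(\bar\pi\|\pi^*)\ge(1-e^{-\gamma/2})^2\,\mathbb P_{\pi^*}(E)\ge\gamma^2\,\mathbb P_{\pi^*}(E)/16.$$

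The bound on $\mathrm{Cov}^{\pi^*|\hat\mu}$ follows because $\pi^*/\hat\mu\le C\Gamma/\theta$ everywhere. ∎

**Proof of Corollary 4.4.** Run CPA with $k=1$, $C=2\beta C_2/\varepsilon$ and accuracy $\gamma\varepsilon/4$. For $\pi=\pi^*$, Eq. (3) gives

$$G(\pi^*,\bar\pi)+\frac{\varepsilon}{4C_2}\mathrm{Cov}^{\bar\pi|\hat\mu}\le\frac{(e^\gamma+\gamma)\varepsilon}4\le\frac{(1+3\gamma)\varepsilon}4.$$

Both terms on the left are nonnegative, which gives both claims. ∎

**Proof of Proposition 4.5.** Fix a prompt. On $\{\pi\le C'\hat\mu\}$, the Hessian of the KL penalty dominates $\beta\,\mathrm{diag}(1/(C'\hat\mu))$. Let $d=\bar\pi-\hat\pi$, and let $e$ be $r^*-\hat r$ centered under $\hat\mu$. By optimality of $\hat\pi$ for $\hat r$, the value difference at this prompt is at most

$$\sum_a\Big(e(a)d(a)-\frac{\beta\,d(a)^2}{2C'\hat\mu(a)}\Big)\le\frac{C'}{2\beta}\sum_a\hat\mu(a)e(a)^2.$$

Average over prompts. ∎

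## C Scoring under General Preferences

**Lemma C.1.** For a pool of size $N=\tilde O(AC)\cdot\mathrm{poly}(k,R,1/\beta,1/\gamma)$, step 3 of CPA can be implemented with $\tilde O(AC)\cdot\mathrm{poly}(k,R,1/\beta,1/\gamma)$ labels.

**Proof.** Fix the prompt and write $\nu=\nu_t$. Let $F_{ij}=f(s,a_i,a_j)$ and $r_i=\mathbb E_{a'\sim\pi_\nu}f(s,a_i,a')$. On the simplex over $[N]$, define

$$\Omega(q)=\beta\sum_iq_i\Big[\log\frac{Nq_i}C+\frac1{k+1}\Big(\frac{Nq_i}C\Big)^k-\log\frac{\pi_{\rm ref}(a_i)}{\nu(a_i)}\Big].$$

By Pinsker's inequality, $\Omega$ is $\beta$-strongly convex in $\ell_1$. Its conjugate $\Omega^*$ is therefore $1/\beta$-smooth in $\ell_\infty$.

**The Procedure.** Start from $\bar v_0=0$. For $j=1,\dots,n$, draw an opponent from $q^j=\nabla\Omega^*(\bar v_{j-1})$ and compare every pool member with it once. Let $v_j(i)\in\{\pm\frac12\}$ be the centered labels, and let $\bar v_j$ be the average of $v_1,\dots,v_j$. Return $\hat r=\bar v_n$.

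This uses $Nn$ labels, and $v_j$ has conditional mean $Fq^j$. Put $L=\log(8Nn/\zeta)$. With suitable constants, the concentration events below hold together with probability $1-\zeta/2$.

**Step 1: An Approximate Equilibrium on the Pool.** Let $p_i=(C/N)\,\pi_\nu(a_i)/\nu(a_i)$, $Z=\sum_ip_i$ and $q^\circ=p/Z$. Fix $\xi'\le\xi$, and take $N$ to be a large constant times $ACL/\xi'^2$.

The $p_i$ are independent, at most $AC/N$, and have total mean one. Given $a_i$, the sum $(Fp)_i$ has mean $(1-1/N)r_i$ and variance at most $AC/N$. Bernstein's inequality gives $|\log Z|\le\xi'$ and $\|Fq^\circ-r\|_\infty=O(\xi')$.

By Eq. (2), the $i$-th coordinate of $\nabla\Omega(q^\circ)$ is $r_i+g_\nu(a_i)(Z^{-k}-1)$ plus a constant. Thus, for some scalar $c$,

$$\|\nabla\Omega(q^\circ)-Fq^\circ-c\mathbf 1\|_\infty=O(kB\xi').\tag{7}$$

**Step 2: Convergence.** Smoothness of $\Omega^*$ gives

$$j\,\Omega^*(\bar v_j)-(j-1)\,\Omega^*(\bar v_{j-1})\le v_j^\top q^j-\Omega(q^j)+\frac1{2\beta j}.$$

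Sum over $j$ and use $\Omega^*(\bar v_n)\ge\bar v_n^\top q^\circ-\Omega(q^\circ)$:

$$\sum_j\big[v_j^\top(q^\circ-q^j)+\Omega(q^j)-\Omega(q^\circ)\big]\le\frac{1+\log n}{2\beta}.$$

By Azuma's inequality, replacing $v_j$ by $Fq^j$ costs $O(\sqrt{nL})$. By antisymmetry, $(Fq^j)^\top(q^\circ-q^j)=(Fq^\circ)^\top(q^\circ-q^j)$. Eq. (7) and strong convexity then give

$$\Delta^2:=\frac1n\sum_j\|q^j-q^\circ\|_1^2=O\Big(\frac L{\beta^2n}+\frac{\sqrt{L/n}+kB\xi'}\beta\Big).$$

Applying Azuma's inequality to each coordinate of $\bar v_n$ yields $\|\bar v_n-r\|_\infty=O(\sqrt{L/n}+\Delta+\xi')$. This is at most $\theta\beta/(4k)\le\eta$ for suitable $n$ and $1/\xi'$ that are polynomial in $k,R,1/\beta,1/\gamma$, up to logarithms. ∎

## D Proofs for Section 5

Both constructions use $W$ groups of $K$ responses and a uniform $\pi_{\rm ref}$. The source reward $r^w$ is $\beta\log W$ on group $w$ and zero elsewhere. Hence $\pi_w\ge1/(2K)$ on group $w$, and $\pi_w\ge1/(2WK)$ everywhere.

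The true reward is $H=\beta\log(CW/2)$ on *good* responses and zero on the rest. A response that is not good has $\pi^*\le1/(WK)\le C\pi_w$ for every $w$.

Put $D=W/200$. For any set $E$ of responses at a fixed prompt,

$$\mathrm{KL}(\pi\|\pi^*)\ge\big(\sqrt{\pi^*(E)}-\sqrt{\pi(E)}\big)^2\ge\tfrac12\pi^*(E)-\pi(E).\tag{8}$$

### D.1 Proof of Theorem 5.1

Take $S$ equally likely prompts, all $W^S$ routers, and $K=\lfloor\beta C/(48\varepsilon)\rfloor\ge C$. Each prompt $s$ has one good response $v_s$, chosen uniformly and independently. Its mass $\alpha=\pi^*(v_s|s)$ lies in $[C/(3K),C/(2K)]$. The router that selects the group of $v_s$ therefore covers $\pi^*$ at level $C$.

Let $\ell_s=(\alpha/2-DC\hat\mu(v_s|s))_+$, and let $\ell\le\alpha/2$ be its average over prompts. By Eq. (8), a competitive sampler has $\ell\le\varepsilon/\beta\le\alpha/16$. A successful selector thus has $\mathbb E\ell\le5\alpha/24$.

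Fix $s$ and the good responses at all other prompts. Stop the selector before it exceeds $n_0=WK/(8H^2)$ labels at $s$. Compare this experiment with the null experiment in which $s$ has no good response.

A comparison involving $v_s$ contributes at most $\log\cosh(H/2)\le H^2/8$ to $\mathrm{KL}(\text{null}\,\|\,\text{true})$, and other comparisons contribute nothing. Averaged over $v_s$, the divergence is at most $(2n_0/(WK))H^2/8=1/32$. By Pinsker's inequality, the average total variation is at most $1/8$.

Under the null, $DC\hat\mu(v_s|s)$ averages to at most $DC/(WK)\le\alpha/8$. In the true experiment we therefore have

$$\mathbb E\ell_s\ge\frac\alpha2-\frac\alpha8-\frac\alpha{16}-\frac\alpha2\,\mathbb P(\text{more than }n_0\text{ labels at }s).$$

If the total budget is at most $Sn_0/8$, the last probability averages to at most $1/8$ over $s$. Then $\mathbb E\ell\ge\alpha/4$, a contradiction. The budget thus exceeds $SWK/(64H^2)$, and $S=\log|\mathcal M|/\log W$ gives the claim. ∎

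### D.2 Proof of Theorem 5.2

Suppose the conclusion fails. If $m\le\sqrt{C/20}$, set $J=m$. Otherwise set $J=\lfloor C/(220m)\rfloor$, so that $n\le2^J/10$. In both cases $1\le J\le\sqrt{C/20}$. Let $b=4/C$ and $I=[b,(1+4J^2)b]$. The right endpoint of $I$ is at most $20J^2/C\le1$.

**Step 1: Matching Moments.** Let $x_0,\dots,x_J$ be the extremal points of the Chebyshev polynomial $T_J$, rescaled to $I$. Lagrange interpolation gives weights $\lambda_j$ with $p(0)=\sum_j\lambda_jp(x_j)$ for all polynomials $p$ of degree at most $J$. The weights sum to one. They alternate in sign because $0\notin I$, so

$$\sum_j|\lambda_j|=T_J\big(1+1/(2J^2)\big)\le\cosh1<2.$$

Let $\lambda^+$ and $\lambda^-$ be the positive and negative parts of $\sum_j\lambda_j\delta_{x_j}$. Define

$$P_1=\lambda^+/\lambda^+(I),\qquad P_0=(\delta_0+\lambda^-)/\lambda^+(I).$$

These probability laws share their first $J$ moments. The law $P_1$ is supported on $I$, while $P_0(\{0\})\ge1/2$.

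Now draw $x$ from either law and observe $m$ independent $\mathrm{Bernoulli}(x)$ bits. Their sum is sufficient, and

$$\mathbb P(\mathrm{Bin}(m,x)=j)=\sum_{i\ge j}(-1)^{i-j}\binom ij\binom mi x^i.$$

The two experiments are therefore identical when $J=m$. In the other case, their total variation is at most

$$\sum_{i>J}2^i\binom mi\Big(\frac{20J^2}C\Big)^i\le\sum_{i>J}\Big(\frac{40e\,mJ}C\Big)^i\le2^{-J}.\tag{9}$$

**Step 2: The Instance.** Let $\rho$ be uniform, and draw $w^*$ uniformly from $[W]$. Independently at each prompt $s$, draw a uniform group $w(s)$. Draw $x(s)$ from $P_0$ if $w(s)=w^*$, and from $P_1$ otherwise. Responses are independently good with probability $b$ in group $w(s)$ and with probability $x(s)$ elsewhere.

Call $s$ *hard* if $x(s)=0$. This has probability $q\ge1/(2W)$ and forces $w(s)=w^*$.

Choose $|\mathcal S|$ so large that $n$ draws are distinct with probability at least $0.99$, and condition on distinct draws. Enlarging $|\mathcal S|$ and then $K$, the following hold together with probability at least $0.9$:

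- at least $0.8q|\mathcal S|$ undrawn prompts are hard;
- at every prompt, every group with a positive rate has at least $bK/2$ good responses.

On this event, a good response has $\pi^*\le2/(bWK)=C/(2WK)$ at a prompt that is not hard. At a hard prompt it lies in group $w^*$ and has $\pi^*\le C/(2K)$. Thus $\pi^*\le C\pi_{w^*}$ everywhere. At a hard prompt, the good responses also carry at least half of $\pi^*$, because $(bK/2)e^{H/\beta}=WK$.

**Step 3: Indistinguishability.** At each drawn prompt, reveal $w(s)$ and all rewards in that group for free. The remaining observations are at most $m$ independent $\mathrm{Bernoulli}(x(s))$ bits, however the responses are chosen.

Consider a reference experiment that always uses $P_1$ at drawn prompts and is otherwise unchanged. By Step 1, the two joint laws of $w^*$, the transcript and the rewards at undrawn prompts are within total variation $0.1$. Define

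$$Y=\frac1{|\mathcal S|}\sum_{s\text{ hard and undrawn}}DC\,\hat\mu(\text{good}\mid s).$$

In the reference experiment, $\hat\mu$ is independent of $w^*$ and of the undrawn rewards. Hence $\mathbb EY\le qDCb/W=q/50$, and $Y\le q/10$ with probability at least $0.8$.

In the true experiment, the event of Step 2 and the bound $Y\le q/10$ therefore hold together with probability at least $0.99\times0.6>1/2$. On that event, Eq. (8) shows that every $\bar\pi\le DC\hat\mu$ satisfies

$$G(\pi^*,\bar\pi)\ge\beta\Big(\frac{0.8q}4-Y\Big)\ge\frac\beta{20W}>\varepsilon.$$

The selector thus fails with probability above $1/3$ on some instance with $\pi^*\le C\pi_{w^*}$, contradicting its success. ∎
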